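# Parking and Orbiting of Nonholonomic Source Seekers with Servo-Actuated Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle can seek a source by sweeping its sensor with a servo and feeding the demodulated gradient to its forward and angular velocities. This work asks whether such a vehicle ever comes to rest. We consider smooth fields with compact superlevel sets whose only critical point is a nondegenerate peak, fixed positive gains, compact sets of initial states, and a small dither amplitude $a$. If an explicit index is positive, the average system stops within $O(a)$ of the source after a path of finite length. If it is negative, two stable orbits capture the initial states away from one exceptional surface. The residual error is then of exact order $\sqrt a$, also without averaging when the dither is fast enough. A centered forward sweep of less than a full turn, with covariance demodulation, has a negative index at every anisotropic peak. We give a necessary and sufficient condition on the dither for some demodulation signal to stop the average system at every source. For a single servo, the condition is that its pivot lies ahead of the wheel axle.

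## I. Introduction

Extremum seeking control (ESC) optimizes an unknown map by perturbing its argument and demodulating the response. In the classical theory the average system has an exponentially stable equilibrium, and the dither contributes an error at most proportional to its amplitude [1]. Nonholonomic source seekers usually obtain the dither by moving the whole vehicle [2], [3]. James-Kavanaugh *et al.* [4] assigned this task to a servo. They characterized the dithers from which derivatives can be demodulated, and drove a unicycle with the gradient estimate from a half-turn sweep. Such a vehicle no longer has to move in order to measure, so it is natural to ask whether it stops.

Existing stability results do not decide this. With exact gradients, the law in [4] is that of Li *et al.* [5], who proved that the position converges to the source. A revised version of [4] reports practical stability with estimated gradients, and [6] gives a general principle of this kind. Convergence and practical stability, however, determine neither the distance traveled nor the order of the residual error. Wang and Sitaldin [7] showed that curvature leaks into a partial-scan gradient estimate at order $a$. They removed the leakage within a scan-and-move algorithm that has an explicit stopping rule.

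Orbits are known to arise when a constant forward speed or a speed offset is commanded [3], [8], [9]. For radial fields, [9, Eq. (22)] relates the orbit radius to that offset, and [9] also proves convergence results for a drift-free design with a forward-mounted sensor. These designs dither the vehicle itself. The law in [4] has no speed offset, and for a centered servo its leading forward bias averages to zero over all headings. We show that this bias nevertheless decides whether the vehicle stops.

*Main Contribution:* Under the assumptions of Section II, Proposition 1 shows that with exact gradients the vehicle travels infinitely far from almost every initial state. For small $a$, Theorem 2 separates parking from orbiting by the sign of an index and gives the leading constant of the $\sqrt a$ error. Theorem 3 characterizes the dithers that permit parking at every source. Proposition 4 shows that the half-turn design of [4] has stable orbits for every arm length and all positive gains when the peak is quadratic and slightly anisotropic. Parking is always a statement about the average system. The distance bounds in Theorem 2 also hold for the original system at high dither frequency.

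*Notation:* A bar denotes the time average of an almost periodic signal, and $\langle\cdot\rangle$ denotes the average over $\theta\in[0,2\pi]$. The rotation by $\theta$ is $R(\theta)$, and its first column is $e(\theta)$. We write $\|r\|_A=(r^TAr)^{1/2}$. The relation $f\asymp g$ means that $f/g$ is eventually bounded between two positive constants.

## II. Problem Statement

### A. The Seeker and Its Average System

Let $r\in\mathbb R^2$ be the midpoint of the wheel axle and let $\theta$ be the heading. The seeker of [4] is

$$
\dot r=k_v\hat g_1e(\theta),\qquad \dot\theta=k_\omega\hat g_2,\qquad 
\hat g=\frac1a h(\omega t)J\big(r+aR(\theta)p(\omega t)\big). \tag{1}
$$

The dither $p$ is expressed in the vehicle frame, so $p_1$ points forward and the axle is the line $p_1=0$. The gains are fixed and positive, and $\ell=k_v/k_\omega$.

**Assumption 1.** The field $J$ is $C^\infty$, and $\{J\ge J(r_0)\}$ is compact for every $r_0$. Its only critical point is the source $r=0$, and $A=-\nabla^2J(0)$ is positive definite.

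**Assumption 2.** The signals $p,h:\mathbb R\to\mathbb R^2$ are continuous and periodic or almost periodic, with $\overline h=0$ and $\overline{hp^T}=I$.

By [4], such an $h$ exists exactly when $1,p_1,p_2$ are linearly independent. We do not normalize $p$. The average system is

$$
\dot r=k_vG_1e(\theta),\qquad \dot\theta=k_\omega G_2,\qquad 
G=\int_0^1\overline{h\,p^TR^T\nabla J(r+saRp)}\,ds. \tag{2}
$$

The function $G$ is smooth in $(r,\theta,a)$, including at $a=0$, and

$$
G=R^T\nabla J(r)+\frac a2\,\overline{h\,p^TR^T\nabla^2J(r)Rp}+O(a^2). \tag{3}
$$

The remainder vanishes for quadratic $J$. We call (2) *model-based* when $G=R^T\nabla J$. A solution of (2) *parks* if

$$
\int_0^\infty\big(\|\dot r\|+|\dot\theta|\big)\,dt<\infty .
$$

A solution that parks converges to an equilibrium.

### B. The Parking Index

Put $D=\det A$ and

$$
R(\theta)^TAR(\theta)=\begin{bmatrix}\alpha&\gamma\\ \gamma&\delta\end{bmatrix},
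\qquad \alpha'=2\gamma,\quad \gamma'=\delta-\alpha. \tag{4}
$$

By (3), the bias of $G$ at the source is $-ab(\theta)+O(a^2)$, where

$$
b=\tfrac12\,\overline{h\,(\alpha p_1^2+2\gamma p_1p_2+\delta p_2^2)}.
$$

We define the *parking index* by

$$
\sigma=\beta_1+\chi\beta_2,\qquad 
\beta_i=\tfrac12\,\overline{h_1p_i^2},\qquad 
\chi=\frac{\langle\delta\alpha^{-3/2}\rangle}{\langle\alpha^{-1/2}\rangle}. \tag{5}
$$

It does not depend on the gains or on $h_2$. The field enters only through the condition number $\kappa$ of $A$, since

$$
\chi=1+\frac{3\langle\gamma^2\alpha^{-5/2}\rangle}{\langle\alpha^{-1/2}\rangle}
=(1+\kappa)\frac{\mathsf E}{\mathsf K}-1 .
$$

Here $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals with parameter $1-1/\kappa$. The first form follows from $\delta=\alpha+\gamma'$ and an integration by parts, and the second from $\delta=\operatorname{tr}A-\alpha$. Thus $\chi=1$ when $\kappa=1$, $\chi>1$ for every *anisotropic* peak ($\kappa>1$), and $\chi\to\infty$ as $\kappa\to\infty$. Finally, let

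$$
\mu=\left(\frac{\ell\,\max\{-\sigma,0\}\,\langle\alpha^{-1/2}\rangle}{D\,\langle\alpha^{-7/2}\rangle}\right)^{1/2}. \tag{6}
$$

## III. Main Results

We first reduce (2) near the source to a scalar equation in which the heading replaces time. In all proofs, time is rescaled so that the gains are $1$ and $1/\ell$.

The reduction is needed twice, so we let $J$ and $a$ depend smoothly on a small parameter $\varepsilon$. We require that Assumption 1 hold for each $\varepsilon$ and that (2) be model-based at $\varepsilon=0$. The main case is $\varepsilon=a$ with $J$ fixed. The following standard facts are proved in the Appendix.

**Lemma 1.**

1. The circle $\Gamma=\{r=0\}$ is globally asymptotically stable for the model-based system.
2. Let $\mathcal A$ be a compact asymptotically stable set of (2), $\mathcal V$ a neighborhood of it, and $\mathcal K$ a compact subset of its basin. There is a $T$ such that all solutions from $\mathcal K$ lie in $\mathcal V$ after time $T$. This remains true, with the same $T$, after a sufficiently small change of $\varepsilon$, and also for (1) with $\omega$ sufficiently large.

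### A. Reduction Near the Source

Let $(x,y)^T=R^Tr$. The kinematics give

$$
\dot x=G_1+y\dot\theta,\qquad \dot y=-x\dot\theta. \tag{7}
$$

The function $j(x,y,\theta)=J(R(\theta)(x,y)^T)$ satisfies $j_\theta=xj_y-yj_x$. Since $j_{xx}=-\alpha<0$ on $\Gamma$, the equation $j_x=0$ has a smooth local solution

$$
x=X(y,\theta)=-\gamma y/\alpha+O(y^2).
$$

This is the point where $J$ is locally largest along the vehicle's line of travel. Define smooth coordinates $(w,u,\theta)$ near $\Gamma$ by

$$
w=x-X,\qquad \tfrac12u^2=J(0)-j(X,y,\theta),\qquad u=y\sqrt{D/\alpha}+O(y^2).
$$

Differentiating the middle relation gives $uu_y=-j_y$ and $uu_\theta=-Xj_y$, so $u_\theta=Xu_y$. With (7), we obtain the exact identities

$$
\dot u=-u_yw\,\dot\theta,\qquad \dot w=G_1+(y+xX_y-X_\theta)\dot\theta. \tag{8}
$$

Also, $r^TAr=\alpha(x+\gamma y/\alpha)^2+Dy^2/\alpha$ implies

$$
\|r\|_A=|u|+O(|w|+u^2). \tag{9}
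$$

Append the equation $\dot\varepsilon=0$. Every point of $\Gamma\times\{0\}$ is an equilibrium. The linearization there has $\dot w=-\alpha w-q\varepsilon$, where $q=-\partial_\varepsilon G_1$, together with $\dot u=0$ and $\dot\theta$ linear in $(w,u,\varepsilon)$. One eigenvalue is therefore $-\alpha$ and the others are zero.

For such a compact manifold of equilibria, Fenichel's theorem [10, Th. 9.1] provides the following in a neighborhood of it.

- There is a locally invariant $C^4$ hypersurface $\mathcal M\supset\Gamma\times\{0\}$, tangent along that circle to the generalized kernel $\{\alpha w+q\varepsilon=0\}$.
- Projection along the stable fibers is a $C^1$ submersion $\Pi$ onto $\mathcal M$. It fixes $\mathcal M$, preserves $\varepsilon$, and commutes with the flow.
- There are $C,\lambda_0>0$ such that, while a solution $z$ stays in the neighborhood,

$$
\|z(t)-\Pi z(t)\|\le Ce^{-\lambda_0t}\|z(0)-\Pi z(0)\|. \tag{10}
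$$

By tangency, $\mathcal M$ is a graph

$$
w=W(u,\theta,\varepsilon)=-q\varepsilon/\alpha+O(u^2+\varepsilon^2). \tag{11}
$$

By (8), the dynamics on $\mathcal M$ are

$$
\dot\theta=\Omega,\qquad \dot u=f\,\Omega,\qquad f=-u_yW,\qquad 
\ell\Omega=-\sqrt{D/\alpha}\,u+O(|\varepsilon|+u^2). \tag{12}
$$

In particular, $\Omega_u<0$ near $\Gamma\times\{0\}$.

The nonholonomic constraint has produced the common factor $\Omega$ in (12). Every solution on $\mathcal M$ therefore moves along a solution curve of $du/d\theta=f$, which we call a *leaf*. Let $P$ be the increasing map that follows a leaf while $\theta$ grows by $2\pi$. Its fixed points correspond to closed leaves.

We now compute $P$ for $\varepsilon=a$, where $q=b_1$. When $w=a=0$, we have $G_1=0$, and (4) gives

$$
\ell\dot\theta=-Dy/\alpha+O(y^2),\qquad y+XX_y-X_\theta=Dy/\alpha^2+O(y^2).
$$

Hence (8) becomes

$$
\dot w=-\alpha w-ab_1-\frac{Du^2}{\ell\alpha^2}
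+O\big((|w|+|a|)(|w|+|u|+|a|)+|u|^3\big).
$$

Write $\mathcal E=a^2+|au|+|u|^3$. On $\mathcal M$, the functions $W$, $W_\theta$ and $f$ are $O(|a|+u^2)$. Thus the remainder above is $O(\mathcal E)$, and so is $\dot w=(W_\theta+W_uf)\Omega$. Solving for $W$ gives

$$
W=-\frac{ab_1}{\alpha}-\frac{Du^2}{\ell\alpha^3}+O(\mathcal E),\qquad 
f=\frac{a\sqrt D\,b_1}{\alpha^{3/2}}+\frac{D^{3/2}u^2}{\ell\alpha^{7/2}}+O(\mathcal E). \tag{13}
$$

Over one turn of a leaf, $u$ changes by $O(|a|+u^2)$, so $u^2$ changes by $O(\mathcal E)$. Moreover, $\langle\gamma\alpha^{-3/2}\rangle=0$ because $\alpha'=2\gamma$. Integrating (13) yields, uniformly in the starting heading,

$$
P^{\pm1}(u)=u\pm2\pi(c_0a+c_2u^2)+O(\mathcal E), \tag{14}
$$

where

$$
c_0=\sqrt D\,\langle\alpha^{-1/2}\rangle\,\sigma,\qquad 
c_2=\ell^{-1}D^{3/2}\langle\alpha^{-7/2}\rangle>0 .
$$

The case $a=0$ of this calculation applies to any of our families at $\varepsilon=0$. Hence $P$ is strictly convex for small $u$ and $\varepsilon$.

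Fix a sufficiently small compact neighborhood $\mathcal V$ of $\Gamma$ on which these constructions and estimates apply. Given a compact set $\mathcal K$, Lemma 1 provides a time $T$ after which all solutions from $\mathcal K$ remain in $\mathcal V$, for all small $\varepsilon$. The vector field is Lipschitz there, so by (10) a solution parks if and only if its projection does.

### B. Parking and Orbiting

We begin with exact gradients. Slow convergence under smooth feedback is a familiar feature of nonholonomic systems [11]. Here it forces the path to be infinitely long.

**Proposition 1.** Under Assumption 1, the initial states from which the model-based system parks form a closed $C^1$ surface $\mathcal S$ in the three-dimensional state space. For every other initial state, with $\theta$ lifted to $\mathbb R$,

$$
\|r(t)\|\asymp t^{-1/2},\qquad |\theta(t)|\asymp t^{1/2},\qquad \int_0^t\|\dot r\|\,ds\asymp\log t .
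$$

*Proof.* On $\mathcal M$ with $a=0$, the set $u=0$ consists of equilibria. Equations (12) and (13) give

$$
\dot u=-\frac{D^2u^3}{\ell^2\alpha^4}\big(1+O(u)\big),\qquad 
G_1=\frac{Du^2}{\ell\alpha^2}\big(1+O(u)\big).
$$

If $u\ne0$, then $|u|\asymp t^{-1/2}$ and $G_1\asymp t^{-1}$. Also, $\Omega$ has constant sign and $|\Omega|\asymp t^{-1/2}$. The three rates follow from (9) and (10). On any bounded open set of initial states, $\mathcal S$ is therefore the zero set of $z(0)\mapsto u(\Pi z(T))$, which is a $C^1$ submersion. ∎

**Lemma 2.** Let $\mathcal K$ be compact and let $\varepsilon>0$ be sufficiently small.

1. There are at most two closed leaves. Every solution of (2) from $\mathcal K$ parks or converges to a closed leaf.
2. Suppose there are two closed leaves that shrink to $\Gamma$ as $\varepsilon\to0$, with $\Omega<0$ on the upper one and $\Omega>0$ on the lower one. Then both are exponentially stable periodic orbits. If $\mathcal K\cap\mathcal S=\emptyset$, every solution from $\mathcal K$ converges to one of them.

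*Proof.* A strictly convex map has at most two fixed points. Along a leaf, $\theta$ obeys a scalar autonomous equation and is monotone. If $\theta$ is bounded, the projected solution parks, because the leaf has bounded slope. Otherwise, the values of $u$ after successive turns form a bounded orbit of $P$ or $P^{-1}$. That orbit is monotone and tends to a fixed point. Together with (10), this proves part 1.

For part 2, let $u_-<u_+$ be the fixed points. Strict convexity gives $0<P'(u_-)<1<P'(u_+)$. The heading increases on the lower leaf and decreases on the upper one. Their multipliers within $\mathcal M$ are therefore $P'(u_-)$ and $1/P'(u_+)$, both less than one. With (10), this proves exponential stability.

If $\mathcal K\cap\mathcal S=\emptyset$, then $|u(\Pi z(T))|$ has a positive lower bound on $\mathcal K$ at $\varepsilon=0$. By continuity, half of that bound holds for small $\varepsilon$. The projected solution then lies outside the annulus between the closed leaves, and it stays outside because leaves do not cross. Since $\Omega_u<0$, the quantity $|\Omega|$ is bounded away from zero there, so the solution cannot park. ∎

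We can now state the main theorem.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathcal K$ be a compact set of initial states. There are $C,a_0>0$ such that the following hold for $0<a<a_0$.

1. If $\sigma>0$, every solution of (2) from $\mathcal K$ parks within distance $Ca$ of the source.
2. If $\sigma<0$, system (2) has two exponentially stable periodic orbits, one for each turning direction, on which
$$
\big|\,\|r\|_A-\mu\sqrt a\,\big|\le Ca .
$$
Every solution from $\mathcal K$ parks or converges to one of them. If $\mathcal K\cap\mathcal S=\emptyset$, none parks.
3. For any $\sigma$, there is an $\omega_0(a)$ such that, for $\omega\ge\omega_0(a)$, every solution of the original system (1) from $\mathcal K$ satisfies
$$
\limsup_{t\to\infty}\|r(t)\|_A\le\mu\sqrt a+Ca .
$$
If $\sigma<0$ and $\mathcal K\cap\mathcal S=\emptyset$, it also satisfies
$$
\liminf_{t\to\infty}\|r(t)\|_A\ge\mu\sqrt a-Ca .
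$$

*Proof.* Suppose $\sigma>0$. Since $\mathcal E\le(a+|u|)(a+u^2)$, equation (14) gives $P(u)>u$. There is no closed leaf, so every solution from $\mathcal K$ parks by Lemma 2. At its limit $G=0$. Hence $\nabla J=O(a)$ by (3), and $r=O(a)$.

Suppose $\sigma<0$. Then $c_0a+c_2u^2=c_2(u^2-\mu^2a)$, while $\mathcal E=O(a^{3/2})$ for $|u|\le2\mu\sqrt a$. For a large constant $C_1$, the difference $P(u)-u$ therefore changes sign between $|u|=\mu\sqrt a-C_1a$ and $|u|=\mu\sqrt a+C_1a$. This gives two closed leaves, along which $u=\pm\mu\sqrt a+O(a)$. By (12), $u\Omega<0$ on both. Part 2 now follows from Lemma 2 and (9).

For the upper bound in part 3, enlarge $\mathcal K$ so that its interior contains $\mathcal V$. Let $\mathcal A_a\subset\mathcal V$ be the omega-limit set of the set $\mathcal K$ under (2). It is compact and invariant, and it attracts its neighborhood $\mathcal K$ uniformly, so it is asymptotically stable. Each of its points lies on a solution that stays in $\mathcal V$ for all negative time. By (10), $\mathcal A_a\subset\mathcal M$.

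Let $U$ be the maximum of $|u|$ on $\mathcal A_a$. We claim that $U\le\mu\sqrt a+O(a)$. We may assume that $s=U-\mu\sqrt a$ is positive and that $U\ge C_2a$ for a large constant $C_2$. By (12), $u\Omega<0$ along a full turn of the leaf through a maximizing point, in either direction.

Follow the solution through that point backward for one turn. Its heading increases if $u>0$ and decreases if $u<0$. In both cases, (14) shows that $|u|$ becomes

$$
U+2\pi(c_0a+c_2U^2)+O(aU+U^3).
$$

By invariance, this is at most $U$. On the other hand,

$$
c_0a+c_2U^2\ge c_2(U^2-\mu^2a)\ge c_2Us .
$$

It follows that $s=O(a+U^2)=O(a+s^2)$. Since $\mathcal V$ is small, $s=O(a)$, which proves the claim.

By (9), $\|r\|_A\le\mu\sqrt a+O(a)$ on $\mathcal A_a$. Applying Lemma 1 to $\mathcal A_a$ and its neighborhood of radius $a$ gives the upper bound for (1). Applying it to the union of the two periodic orbits, with the original $\mathcal K$, gives the lower bound. ∎

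*Remark 1.* The index measures a circulation. On the ellipse $\|r\|_A=|u|$, parameterized by its tangent direction, the element of arc length is $|u|\sqrt D\,\alpha^{-3/2}d\theta$. The forward bias $-ab_1$ therefore integrates to $-2\pi ac_0|u|$ over one lap. When $\sigma<0$, the estimate reports a net climb around a closed level curve.

*Remark 2.* Parts 1 and 2 use only the smoothness of $G$ and expansion (3). They also describe, with no averaging, a vehicle that forms $G$ from a rigid sensor array. The time average is then replaced by a finite weighted sum.

### C. Existence of Parking Demodulation Signals

The designer does not know $\kappa$. We say that $(p,h)$ *parks at every source* if, for each $J$ satisfying Assumption 1 and each compact $\mathcal K$, all solutions of (2) from $\mathcal K$ park once $a$ is small enough.

**Theorem 3.** A pair $(p,h)$ satisfying Assumption 2 parks at every source if and only if

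$$
\overline{h_1\|p\|^2}>0\qquad\text{and}\qquad \overline{h_1p_2^2}\ge0. \tag{15}
$$

Let $p$ be continuous and (almost) periodic, with $1,p_1,p_2$ linearly independent. Such an $h$ exists if and only if the path of $p$ lies on neither of the following:

- an ellipse or circle with axes parallel to the vehicle's axes, at least as long in the forward direction as it is wide, and centered on or behind the axle;
- a parabola with axis parallel to the heading, opening backward.

*Proof.* Condition (15) says that $\beta_1+\beta_2>0$ and $\beta_2\ge0$. It gives $\sigma>0$ for every $\chi\ge1$, so it is sufficient by Theorem 2.

If $\beta_2<0$ or $\beta_1+\beta_2<0$, some quadratic field has $\sigma<0$ and hence has periodic orbits for all small $a$. If $\beta_1+\beta_2=0$, take $J=-\|r\|^2/2$. Then $G=-(x,\ y+ab_2)^T$ with $b_2$ constant. For $b_2\ne0$, a vehicle placed at the source spins forever. For $b_2=0$, the system is model-based and Proposition 1 applies. Thus (15) is necessary.

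Only $h_1$ is restricted by (15), so we take $h_2$ from [4]. Following the covariance construction there, let

$$
\rho=(1,\ p_1,\ p_2,\ \|p\|^2,\ p_2^2)^T,\qquad Q=\overline{\rho\rho^T},\qquad N=\{n:n^T\rho\equiv0\},
$$

with components indexed from $0$ to $4$. A nonzero continuous almost periodic signal has positive mean square [12], so $N=\ker Q$. Every moment vector $m=\overline{h_1\rho}$ lies in $N^\perp$. Conversely, each $m\in N^\perp$ is attained by $h_1=\rho^TQ^+m$, where $Q^+$ is the pseudoinverse.

Up to positive scaling, we therefore need an $m\in N^\perp$ with

$$
m_0=m_2=0,\qquad m_1>0,\qquad m_3>0,\qquad m_4\ge0 .
$$

By Motzkin's theorem of the alternative [13, Ch. 2], no such $m$ exists exactly when some $n\in N$ has $n_1,n_3,n_4\ge0$ and $n_1+n_3>0$. Such an $n$ is a relation

$$
n_3p_1^2+(n_3+n_4)p_2^2+n_1p_1+n_2p_2+n_0\equiv0 .
$$

The path is not collinear. Hence the relations with $n_3>0$ describe exactly the stated ellipses. Those with $n_3=0$ have $n_1,n_4>0$ and describe exactly the stated parabolas. ∎

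## IV. Servo Design for the Nonholonomic Vehicle

### A. Design of the Sweep and Demodulation Signals

Consider an arm of length $a$ whose pivot lies a distance $ac$ ahead of the axle, so that

$$
p=(c+\cos\phi,\ \sin\phi)^T.
$$

A circular arc lies on no other conic. By Theorem 3, *a single servo admits a demodulation signal that parks at every source if and only if $c>0$.* For $c=0$ the obstruction is the identity $\|p\|^2\equiv1$, which is also what prevents Hessian estimation in [4].

Let $\phi$ sweep $[-\Phi,\Phi]$ at constant speed, with $0<\Phi<\pi$. The covariance demodulation signal is

$$
h_1=\frac{\cos\phi-\overline{\cos\phi}}{\operatorname{Var}(\cos\phi)},\qquad 
h_2=\frac{\sin\phi}{\overline{\sin^2\phi}}. \tag{16}
$$

We subtract the mean, as the zero-mean construction in [4] requires. Put $\beta=\frac12\overline{h_1\cos^2\phi}$. Its sign is that of

$$
\operatorname{Cov}(\cos\phi,\cos^2\phi)=\frac{\sin\Phi}{\Phi}\left(\frac12-\frac{\sin^2\Phi}{3}-\frac{\sin\Phi\cos\Phi}{2\Phi}\right).
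$$

For $\Phi\le\pi/2$ this is positive, since $\cos^2\phi$ increases with $\cos\phi$. For $\Phi\ge\pi/2$ the bracket is at least $1/6$. Thus $\beta>0$, and

$$
\beta_1=c+\beta,\qquad \beta_2=-\beta,\qquad \sigma=c-\beta(\chi-1).
$$

For small $a$, a centered forward sweep therefore has stable orbits at every anisotropic peak. Moving the pivot forward only postpones them to $\chi>1+c/\beta$.

The design in [4] has $c=0$ and $\Phi=\pi/2$, for which (16) gives $\beta=\pi/(3\pi^2-24)\approx0.560$. Its alternative cross-variance signal can be written as

$$
h=\big(\tfrac{3\pi}{2}\cos2\phi,\ 2\sin\phi\big)^T. \tag{17}
$$

This has $\beta=3\pi/16\approx0.589$ and leads to the same conclusion.

Removing the bias does not make the vehicle stop. A centered full turn with $h=2p$, or a second-harmonic fit as in [7], gives $b\equiv0$. On quadratic fields (2) is then model-based, and almost every path is infinitely long. Two modifications do succeed.

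1. *Sweep backward.* With $p=(c-\cos\phi,\ \sin\phi)^T$ and the sign of $h_1$ in (16) reversed, $\sigma=c+\beta(\chi-1)$. This parks at every source if $c>0$, and at every anisotropic peak if $c=0$.
2. *Offset the pivot and change $h_1$.* For the forward half turn, the signal
$$
h_1=\frac{\cos\phi-\frac2\pi-\frac{4}{3\pi}\cos2\phi}{\frac12-\frac{44}{9\pi^2}}
$$
has $\beta_1=c$ and $\beta_2=0$. It parks at every source if $c>0$.

### B. Fixed Arm Length and Gains

The threshold $a_0$ in Theorem 2 depends on the field, the gains and $\mathcal K$, and a physical arm need not be short. The half-turn design also has orbits without any smallness condition on $a$.

**Proposition 4.** Let $c=0$ and $\Phi=\pi/2$, with $h$ given by (16) or (17). Fix any $a,k_v,k_\omega,\lambda>0$, and let

$$
J=-\tfrac\lambda2\big((1+d)r_1^2+(1-d)r_2^2\big).
$$

Let $\mathcal K$ be a compact set of states with $y\ne0$, meaning that the line of travel misses the source. For all sufficiently small $d>0$, every solution of (2) from $\mathcal K$ converges to one of two exponentially stable periodic orbits. On these orbits the heading rotates without stopping, and

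$$
y=d\,(\pm\eta+a\beta\sin2\theta)+O(d^2),\qquad 
\eta^2=\tfrac32a\beta(\ell+a\nu),\qquad \nu=\beta-\tfrac4{3\pi}.
$$

*Proof.* Rescale time so that $\lambda=1$, and take $\varepsilon=d$. Then $\alpha=1+d\cos2\theta$, $\gamma=-d\sin2\theta$ and $\delta=2-\alpha$. Since $h_1$ is even in $\phi$ and $h_2=2\sin\phi$,

$$
b_1=2\beta d\cos2\theta,\qquad b_2=-\tfrac4{3\pi}d\sin2\theta .
$$

Both vanish at $d=0$, so the reduction and Lemma 2 apply. At $d=0$ we have $\dot y=xy/\ell$ and $\|\dot r\|=|x|$. A path of finite length cannot then bring a nonzero $y$ to zero, so $\mathcal K\cap\mathcal S=\emptyset$.

For this quadratic field, $u=y\sqrt{D/\alpha}$ and $G_1=-\alpha w-ab_1$ hold exactly. By (7) and (12), along each leaf,

$$
f=\sqrt D\,\alpha^{-3/2}(ab_1+G_1),\qquad G_1=\Big(\frac{dx}{d\theta}-y\Big)\Omega .
$$

Equation (11) gives $W=-ab_1+O(u^2+d^2)$. This expansion may be differentiated in $\theta$ because $W$ is $C^4$. Consider the leaf with $u=\zeta d$ at $\theta=0$, where $\zeta$ is bounded. Up to errors $O(d^2)$,

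$$
y=d(\zeta+a\beta\sin2\theta),\qquad 
\frac{dx}{d\theta}=4a\beta d\sin2\theta,\qquad 
\ell\Omega=-d(\zeta+a\nu\sin2\theta).
$$

Consequently, up to errors $O(d^3)$,

$$
\langle G_1\rangle=\frac{d^2}{\ell}\Big(\zeta^2-\tfrac32a^2\beta\nu\Big),\qquad 
\langle\sqrt D\,\alpha^{-3/2}ab_1\rangle=-\tfrac32a\beta d^2 .
$$

Adding the two contributions gives

$$
P(\zeta d)-\zeta d=\frac{2\pi d^2}{\ell}(\zeta^2-\eta^2)+O(d^3).
$$

Both demodulation signals have $0<\nu<\beta$, so $\eta^2>\frac32a^2\beta\nu>a^2\nu^2$. There are therefore closed leaves with $\zeta=\pm\eta+O(d)$, and $\Omega$ is negative on the upper one and positive on the lower one. Lemma 2 completes the proof. ∎

## V. Conclusions

For a servo-actuated source seeker near a smooth nondegenerate peak, a consistent gradient estimate does not ensure that the vehicle stops. For small dither amplitudes, a positive index (5) makes the average system park, while a negative index turns an $O(a)$ estimation bias into an orbit of size $\sqrt a$. Parking at every source can be achieved exactly when the dither avoids the conics of Theorem 3. For one servo, a pivot ahead of the axle and a backward sweep suffice.

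The original system (1) retains a demodulation ripple, so for it we have proved distance bounds only. When $\sigma=0$, Theorem 2 gives an $O(a)$ error but does not decide parking. The singular acoustic field and the direction-dependent light sensor used in the tests of [4] lie outside Assumption 1.

## Appendix: Proof of Lemma 1

Part 1 is the argument of [5, Prop. III.1]. Along the model-based system, $\dot J=G_1^2\ge0$. Solutions are therefore bounded and $\Gamma$ is stable. On an invariant subset of $\{G_1=0\}$, the position is constant and $0=\dot G_1=G_2\dot\theta=G_2^2/\ell$. Hence $\nabla J=0$ there, and LaSalle's principle gives convergence to $\Gamma$.

Part 2 is the usual practical stability argument [14]. Choose a compact neighborhood $\mathcal V'\subset\mathcal V$ of $\mathcal A$ inside the basin, and enlarge $\mathcal K$ to contain it. By uniform attraction, there is a $T>0$ such that the flow maps $\mathcal K$ into the interior of $\mathcal V'$ for all $t\in[T,2T]$.

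On intervals of length $2T$, the perturbed solutions converge to the unperturbed ones, uniformly over $\mathcal K$ and over initial times. For a change of $\varepsilon$, this is continuous dependence on parameters. For (1), it is the finite-time averaging theorem [15, Ch. 4], since almost periodic averages converge uniformly in the initial time. Sufficiently close perturbed solutions thus also lie in $\mathcal V'\subset\mathcal K$ on $[T,2T]$. Restarting at $T,2T,\dots$ proves the claim. ∎
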